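# The worst-case number of long steps on surfaces of analytic centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Surface-following interior-point methods replace the central path by a $k$-parameter surface of analytic centers. We determine what this freedom is worth in linear programming, counting the segments of a polygonal line that stays close to the surface. Consider the logarithmic barrier, $m$ inequalities and relative accuracy $e^{-L}$, and let $k\le\gamma\sqrt m$ and $Ck\ln m\le L\le 2^{\gamma m/k}$, where $\gamma,C$ are absolute constants. Then the best line on the best surface has, in the worst case, of order $\sqrt{m/k}\,L$ segments. For larger $L$ the number is $2^{\Theta(m/k)}$. The upper bounds are existence results, since the surface depends on the solution. The lower bounds hold even if the surface is chosen with full knowledge of the solution. They extend to the Lee–Sidford barrier, and the exponential one extends to all self-concordant barriers whose parameter is below a prescribed bound.

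*Keywords:* Interior point methods; Analytic centers; Long steps; Lower complexity bounds; Linear programming

## 1. Introduction

We study long-step interior-point methods for the linear program

$$(\mathrm P)\qquad \min\{c^Tx\mid x\in G\},\qquad G=\{x\in\mathbb R^n\mid s_i(x)\equiv b_i-a_i^Tx\ge0,\ i=1,\dots,m\},$$

where $G$ is bounded and has a nonempty interior, and $c$ and the $a_i$ are nonzero. Let $F=-\sum_i\ln s_i$, and let $x^0$ be the minimizer of $F$, the analytic center of $G$. Fix a weight $\Omega\ge1$ and vectors $c_1,\dots,c_k$, one of which is $c$. As $t\in\mathbb R^k$ varies, the minimizers of

$$F_t(x)=F(x)-\Omega\sum_{l=1}^k\ln(t_l-c_l^Tx)\tag{1}$$

form the *surface of analytic centers* $\mathcal S(c_1,\dots,c_k)$. It consists of the points at which $-\nabla F$ is a positive combination of the $c_l$.

**Example 1** (*Central path*). For $k=1$ we get the path that Renegar [16] showed how to follow in $O(\sqrt m)$ Newton steps per digit of accuracy.

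**Example 2** (*Arbitrary starting point*). Given an interior point $x^\#$, take the vectors $c$ and $-\nabla F(x^\#)$. The closure of this surface contains the centering path from $x^\#$ to $x^0$, the central path, and the affine-scaling trajectory from $x^\#$.

**Example 3** (*The whole domain*). If the $c_l$ positively span $\mathbb R^n$, the surface is the interior of $G$, and a single segment on it reaches any accuracy.

Long-step tracing of such surfaces was proposed by Nesterov and Nemirovski [13]. Nemirovski [12] developed it for fractional problems, of which (P) is a special case. He stresses that a surface, unlike a path, leaves a choice of route, and he gives a route that retains the known complexity bound. This raises the question of what the *best* route on the *best* surface can achieve. Examples 1 and 3 are the two extremes, and we describe what lies between them.

We count the segments of a polygonal line that stays close to the surface and leads from $x^0$ to relative accuracy $e^{-L}$. For $k\le\gamma\sqrt m$, the worst case of the smallest such number is

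$$\Theta\big(\sqrt{m/k}\;L\big)\qquad\text{if}\quad Ck\ln m\le L\le2^{\gamma m/k},$$

and it is $2^{\Theta(m/k)}$ for larger $L$ (Theorem 15). In both regimes, $k$ parameters are worth as much as dividing the number of inequalities by $k$.

In terms of the number of variables they are worth almost nothing. There are programs with $O(n^2)$ inequalities on which, for $L=n^2$, even surfaces with $n-O(\ln n)$ parameters require of order $\sqrt n\,L$ segments. This holds for the logarithmic barrier and for the Lee–Sidford barrier, whose ordinary central path attains that bound up to logarithmic factors [10].

The lower bounds apply to methods whose steps stay near the surface along their whole length, as those of [12] do. Some such condition is needed, since one segment joins $x^0$ to any point of the central path. We do not treat surfaces obtained by shifting the constraints, as in [11]. The upper bounds show that the lower bounds cannot be improved; they do not give a faster algorithm.

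The earlier lower bounds known to us concern particular algorithms or the central path. Todd and Ye [18] obtained a bound of order $m^{1/3}$ for a class of long-step algorithms. Deza, Nematollahi and Terlaky [7] used redundant inequalities to force nearly $\sqrt m$ turns. Allamigeon, Benchimol, Gaubert and Joswig [1] proved an exponential bound, which was extended to general barriers in [3] and, for short steps, in [19]. Allamigeon, Dadush, Loho, Natura and Végh [2] proved an exponential upper bound. Closest in spirit are the results of Black [5] and Black and Xue [6] on the shadow simplex method, where one polytope defeats every choice of an auxiliary objective. These concern edge paths and planar projections.

Several of our tools are borrowed. The folding system of Section 4 is a hyperbolic version of the construction of Ben-Tal and Nemirovski [4]. It doubles oscillations as in [1], and many inequalities push the centers against it as in [7]. Lemma 8 is a quantitative real analogue of rank condensers and subspace designs [8, 9]. Counting steps by an integral goes back to [17], and the estimate of that integral in Section 5 is akin to one in [15]. Polarized intervals, and their analysis through parametric linear programs and singular values, come from [2].

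Section 2 lists the facts on barriers that we need. Section 3 defines proximity to a surface and states the lower and upper bounds, which are proved in Sections 4 and 5. Section 6 combines them. Three lemmas are proved in the Appendix.

## 2. Facts on barriers

We write $\lambda(f,x)=(\nabla f(x)^T[\nabla^2f(x)]^{-1}\nabla f(x))^{1/2}$ for the Newton decrement, and "$\vartheta$-s.-c.b." for a self-concordant barrier with parameter $\vartheta$.

**P.1** (see [14]). *If $\lambda(F_t,x)\le0.2$, then $F_t(x)-\min F_t\le1$.*

**P.2** (see [14, Section 2.3]). *The restriction of a $\vartheta$-s.-c.b. to an affine subspace meeting its domain is a $\vartheta$-s.-c.b. If $x$ minimizes a $\vartheta$-s.-c.b. for a bounded convex domain $Q$, then $x+E\subset Q\subset x+(1+3\vartheta)E$ for an ellipsoid $E$ centered at the origin.*

**P.3** (see [10]). *Let $\bar a_i=a_i/s_i(x)$ and $\nu=2+\ln m$. The equations*

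$$w_i^{2/\nu}=\bar a_i^T\Big(\sum_jw_j^{1-2/\nu}\bar a_j\bar a_j^T\Big)^{-1}\bar a_i$$

*define the Lewis weights $w_i\in(0,1]$. Up to a constant factor, $\sum_iw_i\bar a_i$ is the gradient of an $O(n\ln^5m)$-s.-c.b. for $G$, the Lee–Sidford barrier.*

## 3. Routes and main propositions

### 3.1. Notation

The letters $\gamma$ and $C$ denote positive absolute constants, respectively small enough and large enough, whose values may change between statements. The symbol $O(1)$ also denotes an absolute constant. Norms without a subscript are Euclidean or spectral. Products, quotients, exponentials and logarithms of vectors are taken coordinatewise.

If $c^*$ is the optimal value of (P), an *$\varepsilon$-solution* is a point $x\in G$ with $c^Tx-c^*\le\varepsilon(c^Tx^0-c^*)$. A *route* is a polygonal line in $G$. It need not be monotone in any sense.

### 3.2. Proximity to a surface

As in [12], a point $x$ is *close to* $\mathcal S(c_1,\dots,c_k)$ if $\lambda(F_t,x)\le0.2$ for some $t$. We use this notion for the upper bounds. The lower bounds hold under two weaker ones, which involve only the linear span $W$ of the $c_l$.

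Call $G\cap(x+W^\perp)$ the *fiber* of $x$. Positive weights $\omega_i$ are *admissible* at an interior point $x$ if

$$\max_i\Big(\frac{a_i^Th}{s_i(x)}\Big)^2\le\sum_i\omega_i\Big(\frac{a_i^Th}{s_i(x)}\Big)^2\qquad\text{for all }h.\tag{2}$$

Weights $\omega_i\ge1$ are always admissible. Put $F^\omega=-\sum_i\omega_i\ln s_i$, and let $K,\Gamma\ge1$.

- An interior point $x$ is *$K$-close to $W$* if, for some weights $\omega_i\le K$ admissible at $x$, the value $F^\omega(x)$ exceeds the minimum of $F^\omega$ on the fiber of $x$ by at most $K$.
- A point $x\in G$ is *$\Gamma$-central for $W$* if $h\in W^\perp$ and $x+h\in G$ imply $x-h/\Gamma\in G$.

These notions cover the following situations.

(a) *Bounded residual.* The function $F_t-F$ is constant on fibers. Hence $F_t(x)-\min F_t\le K$ implies that $x$ is $K$-close to $W$. By P.1, a point close to the surface is $1$-close to $W$.

(b) *The method of* [12], applied to (P) with the barrier $F$. Its upper bound on the residual after a predictor step of length $r$ equals $\sum_i\Omega_i[-\ln(1-e_i^2)-e_i^2]$. Here $\Omega_i$ are the weights of the logarithms in (1), and $e_i$ are the relative changes of their arguments, which are affine in $r$. This bound is convex in $r$ and less than 1 at $r=0$. So the acceptance threshold $\hat\kappa$ is respected on the whole predictor segment. Both ends of every other Newton step have residual at most $\hat\kappa$ for a common $t$. The entire trajectory is therefore $\hat\kappa$-close to a subspace of dimension at most 2.

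(c) *Multiplicative neighborhoods.* Suppose that $\sum_i\omega_ia_i/s_i(x)\in W$ for weights $\omega_i\le K$ admissible at $x$. Let the slacks of $x'$ be within a factor $R$ of those of $x$. The weights $R^3\omega s(x')/s(x)$ are admissible at $x'$ and make $x'$ the minimizer on its fiber. Thus $x'$ is $R^4K$-close to $W$.

This applies with $K=1$ to the surfaces of $F$, and with $K=e^2$ to the surfaces of the Lee–Sidford barrier. Indeed, for $z_i=\bar a_i^Th$, P.3 and Hölder's inequality give

$$\|z\|_\infty^2\le\sum_jw_j^{1-2/\nu}z_j^2\le\Big(\sum_jw_jz_j^2\Big)^{1-2/\nu}\big(m\|z\|_\infty^2\big)^{2/\nu},$$

so the weights $m^{2/(\nu-2)}w=e^2w$ are admissible.

(d) *Arbitrary barriers.* If $F$ in (1) is replaced by a $\vartheta$-s.-c.b., the points of the surface are $(1+3\vartheta)$-central by P.2. Directly from the definition, a point whose slacks are within a factor $R$ of those of a $\Gamma$-central point is $R^2\Gamma$-central.

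### 3.3. Main propositions

The lower bound allows a route to switch freely among $p$ surfaces.

**Theorem 4.** *Let $n,k,p$ be positive integers with $k\le n-4$.*

(i) *Let $1\le K\le n$ and $L\ge Cpk\ln(pn)$. There is a problem* (P) *with $n+1$ variables and $m\le100pkn$ inequalities, whose objective has range $[0,1]$ on $G$ and satisfies $c^Tx^0\ge1/m$, with the following property. Let $W_1,\dots,W_p$ be any subspaces of dimension at most $k$. Let a route lead from $\{c^Tx\ge1/m\}$ to $\{c^Tx\le e^{-L}\}$, and let each of its points be $K$-close to one of these subspaces. Then the number of its segments is at least*

$$\gamma\min\big\{\sqrt{n/K}\,L,\ 2^{(n-k)/2}\big\}.$$

(ii) *Let $\Gamma\ge2$ and $L\ge Cpk\ln(pn\Gamma)$. The same statement holds for $\Gamma$-central points in place of $K$-close points, with the bound*

$$\gamma\min\big\{L/\ln\Gamma,\ 2^{(n-k)/2}\big\}.$$

**Theorem 5.** *Let* (P) *have at most $m$ inequalities, and let $1\le k\le m$ and $L>0$. There are vectors $c_1,\dots,c_k$ with $c_k=c$, and a route from $x^0$ to an $e^{-L}$-solution, such that all points of the route are close to $\mathcal S(c_1,\dots,c_k)$ and the number of its segments is at most*

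$$\min\big\{O(1)\sqrt{m/k}\,(L+k+\ln m),\ m^{O(1)}2^{7m/k}\big\}.$$

## 4. A polytope that is hard for every surface

We first describe a small system of inequalities whose solutions oscillate whenever its output $\rho$ is nearly maximal. We then add inequalities that push $\rho$ upward. A surface can cancel this push, but only in $O(k)$ suitably positioned copies of the system.

### 4.1. The folding system

Let $0<\alpha_1\le\dots\le\alpha_q$. Put $T_0=0$, $\beta_j=T_{j-1}+\alpha_j$ and $T_j=T_{j-1}+\beta_j$. Then

$$T\equiv T_q=\sum_j\beta_j=\sum_j2^{q-j}\alpha_j.$$

Given an *input* $(\xi_q,\eta_q)$ and a vector $\zeta\in\mathbb R^q$, define for $j=q,\dots,1$

$$\xi_{j-1}=\xi_j\cosh\beta_j-\zeta_j\sinh\beta_j,\qquad \eta_{j-1}=\zeta_j\cosh\beta_j-\xi_j\sinh\beta_j,\tag{3}$$

and let $\rho=\xi_0$. All these quantities are linear in the input and $\zeta$. The *folding inequalities* are

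$$\zeta_j\pm\eta_j\ge0,\qquad j=1,\dots,q.\tag{4}$$

Write $\sigma_j=\zeta_j-|\eta_j|$ and $\psi_\theta(\xi,\eta)=\xi\cosh\theta-\eta\sinh\theta$. Define finite sets by $E_0=\{0\}$, $E_j^+=\beta_j+E_{j-1}$ and $E_j=E_j^+\cup(-E_j^+)$. The least element of $E_j^+$ is $\alpha_j$ and the greatest is $T_j$. Finally, put

$$\varphi_j=\min_{\theta\in E_j}\psi_\theta(\xi_j,\eta_j),\qquad\text{so that}\qquad\varphi_0=\rho,\quad\varphi_j\le\xi_j\cosh T_j.\tag{5}$$

**Lemma 6.** (i) *Under* (4), $\ \sigma_j\sinh\alpha_j\le\varphi_j-\varphi_{j-1}\le\sigma_j\sinh T$.

(ii) *Let $\zeta$ satisfy* (4), *fix $j$, and put $\Delta=\varphi_j-\rho$. There is a solution $\zeta'$ of* (4) *with the same input such that $\zeta'_l=\zeta_l$ for $l>j$, and*

$$\rho'=\rho+\Delta,\qquad\|\zeta'-\zeta\|_\infty\le e^T\Delta/\sinh\alpha_1.$$

(iii) *There is $\zeta^*$ such that, whenever $|\eta_q|\le\xi_q$ and $\zeta=\xi_q\zeta^*$, all slacks in* (4) *are at least $e^{-2T}\xi_q/q$, and $\rho\ge e^{-T}\xi_q/2$.*

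(iv) *For a fixed input, adding $z$ to $\zeta$ changes each $\xi_j$ and $\eta_j$ by at most $e^T\|z\|_\infty$.*

**Proof.** By (3), $\psi_\theta(\xi_{j-1},\eta_{j-1})=\psi_{\theta+\beta_j}(\xi_j,\zeta_j)$. Hence

$$\varphi_{j-1}=\min_{\theta\in E_j^+}\psi_\theta(\xi_j,\zeta_j),\qquad\varphi_j=\min_{\theta\in E_j^+}\psi_\theta(\xi_j,|\eta_j|).$$

The two functions being minimized differ by $\sigma_j\sinh\theta$, which gives (i). The linear map in (3) has $\ell_\infty$-norm $e^{\beta_j}$, which gives (iv).

For (ii), put successively $\zeta'_l=|\eta'_l|$ for $l=j,\dots,1$. By (i), $\rho'=\varphi_j$. Let $d_l$ be the $\ell_\infty$-distance between $(\xi'_l,\eta'_l)$ and $(\xi_l,\eta_l)$. Then

$$d_j=0,\qquad|\zeta'_l-\zeta_l|\le d_l+\sigma_l,\qquad d_{l-1}\le e^{\beta_l}(d_l+\sigma_l).$$

So $\|\zeta'-\zeta\|_\infty\le e^T\sum_{l\le j}\sigma_l$, and by (i) this sum is at most $\Delta/\sinh\alpha_1$.

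For (iii), take the input $(1,1)$, for which $\varphi_q=e^{-T}$. Choose $\zeta^*$ so that every $\sigma_j$ equals $e^{-2T}/q$. By (i), $\rho\ge e^{-T}-e^{-2T}\sinh T\ge e^{-T}/2$. The general case follows by homogeneity, since $\eta_q$ enters only the two inequalities of level $q$. □

**Lemma 7.** *Let the input and $\zeta$ vary along a continuous curve on which* (4) *holds and*

$$\rho>0,\qquad\varphi_j\le\rho\cosh^2\alpha_j,\quad j=1,\dots,q.\tag{6}$$

*If $\eta_q/\xi_q$ equals $\tanh T$ at one end and $-\tanh T$ at the other, then $\eta_1$ changes sign at least $2^{q-1}$ times.*

**Proof.** Since $\varphi_j\ge\rho>0$, all $\xi_j$ are positive by (5). Call an arc a *$j$-sweep* if $\eta_j/\xi_j\ge\tanh T_j$ at one end and $\eta_j/\xi_j\le-\tanh T_j$ at the other. The whole curve is a $q$-sweep. It suffices to split each $j$-sweep, $j\ge2$, into two $(j-1)$-sweeps. We use the identity

$$\eta_{j-1}\cosh\theta-\xi_{j-1}\sinh\theta=\zeta_j\cosh(\theta+\beta_j)-\xi_j\sinh(\theta+\beta_j).$$

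At both ends of a $j$-sweep, $\zeta_j\ge|\eta_j|\ge\xi_j\tanh T_j$. With $\theta=T_{j-1}$, the identity gives $\eta_{j-1}/\xi_{j-1}\ge\tanh T_{j-1}$ at both ends.

At some intermediate point $\eta_j=0$. There $\varphi_j=\xi_j\cosh\alpha_j$ and $\sigma_j=\zeta_j$. By Lemma 6(i) and (6),

$$\zeta_j\sinh\alpha_j\le\varphi_j-\rho\le\varphi_j\tanh^2\alpha_j,$$

that is, $\zeta_j\le\xi_j\tanh\alpha_j$. With $\theta=-T_{j-1}$, the identity gives $\eta_{j-1}/\xi_{j-1}\le-\tanh T_{j-1}$. We split the arc at this point. □

### 4.2. Positioning the copies

**Lemma 8.** *Let $n,k,q,r$ be positive integers with $2q\le n-k$. There are $q\times n$ matrices $P_1,\dots,P_r$ of norm at most 1, and a number $1\le M\le(nr)^{O(1)}$, with the following property. For every subspace $V\subset\mathbb R^n$ of dimension at least $n-k$, all but at most $16k$ indices $i$ are* good for $V$: *each $z\in\mathbb R^q$ equals $P_ih$ for some $h\in V$ with $\|h\|\le M\|z\|$.*

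The proof is in the Appendix.

### 4.3. The polytope

Let $2\le q\le(n-k)/2$; the value of $q$ is chosen at the end. For the two parts of Theorem 4, define $\alpha_j$ and $\delta$ by

$$\text{(i)}\quad\sinh^2\alpha_j=8(e^{12jK/n}-1),\quad\delta=\sqrt{K/n};\qquad\quad\text{(ii)}\quad\sinh^2\alpha_j=\Gamma,\quad\delta=\ln\Gamma.\tag{7}$$

In case (i), $\alpha_j\le O(1)(\sqrt{jK/n}+jK/n)$ and $K\le n$. So in both cases $\alpha_j\le O(1)j\delta$, and

$$\sinh\alpha_1\ge n^{-1/2},\qquad T\le O(1)\,2^q\delta.\tag{8}$$

Take $P_i$ and $M$ from Lemma 8 with $r=32pk$, and put

$$m=2+2r(q+n)\le100pkn,\qquad\Lambda=2Mne^T,\qquad e^B=32mn^3\Lambda^2e^{6T}.$$

Then $B\le8T+O(1)\ln(pn)$.

The variables are $x=(\mu,y)\in\mathbb R\times\mathbb R^n$, and the objective is $\mu$. For $i=1,\dots,r$, consider the folding system with

$$\xi_q^i=\tfrac12(\mu e^{iB}+e^{-iB}),\qquad\eta_q^i=\tfrac12(\mu e^{iB}-e^{-iB}),\qquad\zeta^i=\xi_q^i\zeta^*+P_iy.$$

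Its quantities are affine functions of $x$. *Block $i$* consists of its $2q$ folding inequalities and the $2n$ *lifting inequalities*

$$\Lambda\rho^i\pm y_l\ge0,\qquad l=1,\dots,n.\tag{9}$$

The polytope $G$ is defined by the $r$ blocks and by $0\le\mu\le1$.

By Lemma 6(iii), at a point $(\mu,0)$ with $0\le\mu\le1$ every slack of block $i$ is at least $e^{-2T}\xi_q^i/q>0$. So $G$ has an interior, and $\mu$ has range $[0,1]$. Each block implies

$$\|y\|_\infty\le\Lambda\rho^i\le\Lambda\varphi_q^i\le\Lambda e^T\xi_q^i,\tag{10}$$

so $G$ is bounded. The analytic center satisfies $\sum_\nu s_\nu(x)/s_\nu(x^0)=m$ for all $x$. Since $\mu$ is one of the slacks, its value at $x^0$ is at least $1/m$.

Writing $\mu=e^{-2\tau}$, we have

$$(\xi_q^i,\eta_q^i)=\sqrt\mu\,\big(\cosh(iB-\tau),\ \sinh(iB-\tau)\big).$$

*Window $i$* is the range of $\mu$ given by $|\tau-iB|\le T$. The windows are disjoint and lie in $[e^{-2(rB+T)},1/m]$. In its own window, a block is the only one that matters.

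**Lemma 9.** *Let $\mu$ be in window $i$, and let $(\mu,y)$ satisfy block $i$. Then every slack outside block $i$ differs from its value at $(\mu,0)$ by a relative amount of at most $\epsilon_0=1/(8mn)$. In particular, $(\mu,y)\in G$.*

**Proof.** By (10), $\|y\|\le\sqrt n\,\Lambda e^{2T}\sqrt\mu$. By Lemma 6(iv), a slack of another block differs from its value at $(\mu,0)$ by at most $2\Lambda e^T\|y\|$. That value is at least $\sqrt\mu\,e^{B-3T}/(2q)$. The ratio is at most $4q\sqrt n\,\Lambda^2e^{6T-B}\le\epsilon_0$. The two remaining slacks do not depend on $y$. □

For a subspace $W\subset\mathbb R^{n+1}$ of dimension at most $k$, put $V(W)=\{h\mid(0,h)\in W^\perp\}$. Its dimension is at least $n-k$.

**Lemma 10.** *Let $i$ be good for $V(W)$, and let $x=(\mu,y)\in G$ with $\mu$ in window $i$. Assume that $x$ is $K$-close to $W$ in case* (i), *or $\Gamma$-central for $W$ in case* (ii). *Then block $i$ satisfies* (6) *at $x$.*

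**Proof.** We omit the superscript $i$. Fix $j$, and take $\Delta$ and $\zeta'$ from Lemma 6(ii). Since $\varphi_q\ge\sqrt\mu>0$, it suffices to prove $\Delta\le\rho\sinh^2\alpha_j$.

As $i$ is good, there is $h\in V(W)$ with $P_ih=\zeta'-\zeta$ and, by (8),

$$\|h\|\le M\sqrt{qn}\,e^T\Delta\le\Lambda\Delta/2.$$

Consider $x'=(\mu,y+h)$. At this point the folding inequalities of block $i$ hold, and their slacks at levels above $j$ are unchanged. The value of $\rho$ has grown by $\Delta$, so each lifting slack has grown by at least $\Lambda\Delta/2$. By Lemma 9, $x'$ belongs to the fiber of $x$.

In case (ii), it follows that $x-(0,h)/\Gamma\in G$. Since $\rho\ge0$ on $G$, we get $\Delta\le\Gamma\rho$, as required.

In case (i), let $\omega$ be the weights that certify closeness. We claim that the lifting inequalities of block $i$ have total weight at least $n/4$. Let $\bar a_\nu\in\mathbb R^n$ be the $y$-part of $a_\nu/s_\nu(x)$, and let $H=\sum_\nu\omega_\nu\bar a_\nu\bar a_\nu^T$. This matrix is positive definite because $G$ is bounded. We have

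$$n=\sum_\nu\omega_\nu\,\bar a_\nu^TH^{-1}\bar a_\nu,$$

and $\bar a_\nu^TH^{-1}\bar a_\nu\le1$ by (2).

The folding inequalities of block $i$ contribute at most $q\le n/2$ to this sum, because their $\bar a_\nu$ span a space of dimension at most $q$. By (2), $g^THg\le1$ implies $(\mu,y+g)\in G$. For $\nu$ outside block $i$, Lemma 9 then gives $|\bar a_\nu^Tg|\le3\epsilon_0$. So these indices contribute at most $9mK\epsilon_0^2\le1/4$. The lifting inequalities contribute the rest, which is at least $n/4$ and at most their total weight. This proves the claim.

Now pass from $x$ to $(x+x')/2$.

- Each lifting slack of block $i$ is at most $2\Lambda\rho$ at $x$, so it is multiplied by at least $1+\Delta/(8\rho)$.
- Only $2j$ folding slacks of block $i$ change, and each is multiplied by at least $1/2$.
- Each slack outside block $i$ is multiplied by at least $e^{-3\epsilon_0}$.

Since $F^\omega$ cannot decrease by more than $K$,

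$$\frac n4\ln\Big(1+\frac\Delta{8\rho}\Big)\le K+2jK\ln2+3mK\epsilon_0\le3jK.$$

By (7), this gives $\Delta\le\rho\sinh^2\alpha_j$. □

### 4.4. Proof of Theorem 4

By (8) and the bound on $B$,

$$2(rB+T)\le C_0\,r\,(2^q\delta+\ln(pn))$$

with an absolute constant $C_0$. Let $q$ be the largest integer such that $q\le(n-k)/2$ and $C_0r2^q\delta\le L/2$. If the constant $C$ in the theorem is large enough, then $q\ge2$ and $2(rB+T)\le L$. By maximality,

$$2^{q+1}\ge\min\{2^{(n-k)/2},\ L/(2C_0r\delta)\}.\tag{11}$$

All windows lie in $[e^{-L},1/m]$. So for each $i$ the route has an arc that stays in window $i$ and joins its two ends, where $\eta_q^i/\xi_q^i=\pm\tanh T$. These arcs are disjoint.

At least $r-16pk=r/2$ indices $i$ are good for all of $V(W_1),\dots,V(W_p)$. For each of them, Lemmas 10 and 7 show that the affine function $\eta_1^i$ changes sign at least $2^{q-1}$ times on the corresponding arc. That arc therefore contains at least $2^{q-1}-1\ge2^{q-2}$ vertices of the route in its interior. The route has at least $r2^{q-3}$ segments, and (11) completes the proof. □

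## 5. A surface with a short route

We now prove Theorem 5. We cut the segment from $x^0$ to the target into $k$ parts and take the surface through the cut points. Our estimates increase with the number of inequalities, so we denote that number by $m$. The assumption $k\le m$ is used only to simplify the final bounds.

### 5.1. The surface

Let $A$ have rows $a_i^T$, and let $\mathcal L=\{zb-Ax\mid z\in\mathbb R,\ x\in\mathbb R^n\}$. Since $A^T(1/s(x^0))=\nabla F(x^0)=0$, a vector $w=zb-Ax$ satisfies $\sum_iw_i/s_i(x^0)=mz$. Hence each positive $w\in\mathcal L$ is a positive multiple of $s(x)$ for a unique interior point $x$. We say that $w$ *represents* $x$. Segments represent segments.

Put $\varepsilon=e^{-L}$ and $\bar x=\varepsilon x^0+(1-\varepsilon)x^{\rm opt}$, where $x^{\rm opt}$ is optimal. Let $x^*$ minimize $F$ subject to $c^Tx=c^T\bar x$. Then $x^*$ is an $\varepsilon$-solution, and $-\nabla F(x^*)$ is a positive multiple of $c$. The optimality conditions at $x^0$ and $x^*$ give

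$$\sum_i\frac{s_i(x^*)}{s_i(x^0)}=m=\sum_i\frac{s_i(\bar x)}{s_i(x^*)}.$$

So the ratios $s_i(x^*)/s_i(x^0)$ lie in $[\varepsilon/m,m]$. Let $R$ be the largest of them and $Re^{-L'}$ the smallest. Then $0<L'\le L+2\ln m$. The conditions $\bar w(0)=s(x^0)$ and $\bar w(L')=s(x^*)/R$ determine a curve

$$\bar w(\tau)=u+e^{-\tau}v,\qquad u,v\in\mathcal L,\quad u,v\ge0.$$

We call $\theta_i=\ln(v_i/u_i)\in[-\infty,\infty]$ the *turning time* of the $i$th slack.

Choose cut points $0=\tau^0<\dots<\tau^k=L'$, and put $c_l=-A^T(1/\bar w(\tau^l))$. Then $c_0=0$, and $c_k$ is a positive multiple of $c$, which may be replaced by $c$. If fewer than $k$ parts are used, we repeat a vector.

A *leg* is an interval $[\tau',\tau'']$ between consecutive cut points. On it, let $y(\tau)=f+e^\tau g$ agree with $1/\bar w(\tau)$ at both ends. Since $\bar w$ is nonincreasing and $e^\tau\bar w$ is nondecreasing, $f,g\ge0$. Let $w(\tau)$ minimize $y(\tau)^Tw-\sum_i\ln w_i$ over positive $w\in\mathcal L$. This smooth curve is characterized by

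$$1/w(\tau)-y(\tau)\in\mathcal L^\perp.\tag{12}$$

It coincides with $\bar w$ at both ends of the leg. By (12), $-A^T(1/w(\tau))$ is a convex combination of two consecutive vectors $c_l$.

Put $\pi=-\dot w/w$, and let $\Pi=\Pi(\tau)$ be the orthogonal projector onto $\{h/w(\tau)\mid h\in\mathcal L\}$. This space contains $\pi$ and the vector of ones $\mathbf 1$. From (12) and its derivative,

$$y^Tw=m,\qquad\pi=\Pi(e^\tau gw),\qquad\mathbf 1-\pi=\Pi(fw).\tag{13}$$

In particular, $\|\pi\|\le m$ and $\|\mathbf 1-\pi\|\le m$.

### 5.2. Counting segments

**Lemma 11.** *Let $J$ be a closed subinterval of a leg, and let $\chi\in\{0,1\}^m$. The points represented by $w$ at the ends of $J$ are joined by a route close to the surface with at most*

$$1+20\int_J\|\pi-\chi\|\,d\tau$$

*segments.*

**Proof.** Divide $J$ into intervals $[\tau_1,\tau_2]$ on which the integral is at most $1/20$. We show that the chord $[w(\tau_1),w(\tau_2)]$ represents points close to the surface.

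Write $w(\tau)=\hat w(\tau)e^{d(\tau)}$ with $\hat w(\tau)=w(\tau_1)e^{-(\tau-\tau_1)\chi}$. Then $\|d(\tau)\|\le1/20$, and $\hat w$ runs over a straight segment. Given $a\in[0,1]$, let $\tilde w=(1-a)w(\tau_1)+aw(\tau_2)$, and choose $\tau$ with $\hat w(\tau)=(1-a)\hat w(\tau_1)+a\hat w(\tau_2)$. Each ratio $\tilde w_i/\hat w_i(\tau)$ lies between $1$ and $e^{d_i(\tau_2)}$. Hence $\|\ln(\tilde w/w(\tau))\|\le0.1$.

Let $\tilde w=zs(x)$, and write $-zA^T(1/w(\tau))=\sum_l\lambda_lc_l$ with $\lambda_l\ge0$. Then

$$\nabla F(x)+\sum_l\lambda_lc_l=A^T\Big(\frac{\mathbf 1-\tilde w/w(\tau)}{s(x)}\Big).$$

The norm of this vector with respect to $[\nabla^2F(x)]^{-1}$ is at most $\|\mathbf 1-\tilde w/w(\tau)\|\le e^{0.1}-1<0.2$. Perturb the $\lambda_l$ to make them positive, and put $t_l=c_l^Tx+\Omega/\lambda_l$. The left-hand side becomes $\nabla F_t(x)$, and $\nabla^2F_t\succeq\nabla^2F$. Thus $\lambda(F_t,x)\le0.2$. □

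The integral can be estimated from the two ends of the leg alone.

**Lemma 12.** *For a leg $[\tau',\tau'']$, put $d_i=\ln(\bar w_i(\tau')/\bar w_i(\tau''))$. For a suitable $\chi\in\{0,1\}^m$,*

$$\int_{\tau'}^{\tau''}\|\pi-\chi\|^2d\tau\le\sum_i\min\{d_i,\ \tau''-\tau'-d_i\}.$$

**Proof.** For every $\chi\in\{0,1\}^m$,

$$\|\pi-\chi\|^2=\sum_{\chi_i=0}\pi_i+\sum_{\chi_i=1}(1-\pi_i)-\pi^T(\mathbf 1-\pi).$$

The integral of $\pi_i$ is $d_i$. By (13), $\pi^T(\mathbf 1-\pi)=\pi^T(fw)=-f^T\dot w$, whose integral is $f^T(\bar w(\tau')-\bar w(\tau''))\ge0$. Choose each $\chi_i$ to give the smaller term. □

**Proof of the first bound in Theorem 5.** Take $k$ legs of equal length. For a fixed $i$, the number $d_i$ is the integral of $1/(1+e^{\tau-\theta_i})$ over the leg. Over the legs to the right of $\theta_i$, the numbers $d_i$ sum to at most $\ln2$. Over the legs to its left, the numbers $\tau''-\tau'-d_i$ sum to at most $\ln2$. At most one leg remains, and there the minimum in Lemma 12 is at most $L'/(2k)$.

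The integrals in Lemma 12 therefore sum to at most $m(L'/(2k)+2)$. By Lemma 11 and the Cauchy–Schwarz inequality, the number of segments is at most

$$k+20\sqrt{mL'\Big(\frac{L'}{2k}+2\Big)}\le O(1)\sqrt{m/k}\,(L+k+\ln m).\qquad\square$$

### 5.3. A bound independent of the accuracy

Write $a\approx b$ if all ratios $a_i/b_i$ lie between $m^{-O(1)}$ and $m^{O(1)}$. A subinterval of a leg is *polarized*, with pattern $\chi\in\{0,1\}^m$, if $w(\tau)\approx w^0e^{-\tau\chi}$ on it for a fixed positive vector $w^0$. The next two lemmas are proved in the Appendix.

**Lemma 13.** *If at most $\ell$ slacks have their turning time in the interior of a leg, the leg can be divided into at most $(m+1)(1+\ell\,2^{7\ell+1})$ polarized intervals.*

**Lemma 14.** *On a polarized interval with pattern $\chi$, one has $\int\|\pi-\chi\|\,d\tau\le m^{O(1)}$.*

**Proof of the second bound in Theorem 5.** Let $\ell=\lfloor m/k\rfloor$. Sort the turning times that lie in $(0,L')$, with multiplicity, and cut at every $(\ell+1)$st one. This gives at most $k$ legs, each with at most $\ell$ turning times in its interior. Apply Lemmas 13, 14 and 11. □

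## 6. The worst-case complexity

Let $N(m,k,L)$ be the least $N$ with the following property. For every problem (P) with at most $m$ inequalities, there are a $k$-parameter surface and a route of at most $N$ segments from $x^0$ to an $e^{-L}$-solution, all of whose points are close to the surface.

**Theorem 15.** *If $1\le k\le\gamma\sqrt m$ and $L\ge Ck\ln m$, then*

$$\gamma\min\big\{\sqrt{m/k}\,L,\ 2^{\gamma m/k}\big\}\ \le\ N(m,k,L)\ \le\ C\min\big\{\sqrt{m/k}\,L,\ 2^{Cm/k}\big\}.$$

**Proof.** The upper bound follows from Theorem 5, since $m^{O(1)}\le2^{O(1)m/k}$ for $k\le\sqrt m$. For the lower bound, use Section 3.2(a) and Theorem 4(i) with $p=K=1$ and $n=\lfloor m/(100k)\rfloor$. If $\gamma$ is small enough, then $n\ge8k$, so that $n-k\ge n/2\ge4$. □

After decreasing $\gamma$, this gives the two regimes stated in the Introduction. The statement on the number of variables is Theorem 4(i) for large $n$, with $p=1$, $K=O(1)$, $L=n^2$ and $k=n-\lceil5\log_2n\rceil$.

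**Remark 16** (*Changing the surface*). Each leg in Section 5 involves only two of the vectors $c_l$. Hence Theorem 5, with $k$ replaced by $p$, also gives routes that are $1$-close to a family of $p$ subspaces of dimension at most 2. Theorem 4(i) with $k=2$ gives the matching lower bound. For such routes the worst case is thus of order $\sqrt{m/p}\,L$ whenever $p\le\gamma m$ and $Cp\ln m\le L\le2^{\gamma m/p}$.

**Remark 17** (*The range of $k$*). We do not know $N(m,k,L)$ for $k$ much larger than $\sqrt m$. For the bound of Theorem 4(ii), this threshold is tied to the diameter of polytopes.

Let $D$ be the largest graph diameter of a simple polytope with at most $m$ facets, and let $\ell=\lceil\sqrt D\rceil$. By perturbing $b$, we find a sequence of at most $D$ pivots through feasible bases of $G$ from a maximizer of the objective to a minimizer. Divide it into at most $\ell$ portions of at most $\ell$ pivots. The vertices of a portion lie on a face of dimension at most $\ell$. Let $W$ be spanned by $\ell$ generic vectors and one vector exposing each of these faces. The fiber of any point of these faces is then a single point.

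This gives a route of at most $\ell$ segments that is $\Gamma$-central for $W$, with $\dim W\le2\ell$. So a version of Theorem 4(ii) forcing more than $k$ segments with $m=o(k^2)$ inequalities would produce polytopes of superlinear diameter.

## Appendix

**Proof of Lemma 8.** It suffices to consider subspaces of dimension exactly $d=n-k$. Let $Q_1,\dots,Q_r$ be independent standard Gaussian $q\times n$ matrices. Put $R=\sqrt{2rqn}$ and $\epsilon=(12Rr)^{-4}$. By Markov's inequality for the sum of squares of all entries, $\max_i\|Q_i\|\le R$ with probability at least $1/2$.

Let $\Pi_V$ be the orthogonal projector onto $V$. Call $i$ *bad* for $V$ if $\|\Pi_VQ_i^Tu\|\le\epsilon$ for some unit vector $u$.

A subset of the unit ball of an $N$-dimensional normed space has an $\epsilon$-net of at most $(3/\epsilon)^N$ of its own points. Apply this to the unit sphere of $\mathbb R^q$. Apply it also to orthonormal bases of $V$ or $V^\perp$, whichever has the smaller dimension, viewed as matrices with the spectral norm. Since $n\min\{k,d\}\le2kd$, we obtain at most $(3/\epsilon)^{2kd}$ subspaces $V'$ such that each $V$ has $\|\Pi_V-\Pi_{V'}\|\le2\epsilon$ for one of them.

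If $\|Q_i\|\le R$ and $i$ is bad for $V$, then

$$\|\Pi_{V'}Q_i^Tu'\|\le4\epsilon R\quad\text{for some $u'$ in the net on the sphere.}\tag{A.1}$$

A standard Gaussian vector in $\mathbb R^d$ has norm at most $a$ with probability at most $a^d$. Since $q\le d/2$, for fixed $V'$ and $i$ the probability of (A.1) is at most

$$(3/\epsilon)^{d/2}(4\epsilon R)^d\le(12R\sqrt\epsilon)^d\le\epsilon^{d/4}/r.$$

These events are independent for different $i$. So the probability that (A.1) holds for some $V'$ and $16k$ indices is at most

$$(3/\epsilon)^{2kd}\,r^{16k}\,(\epsilon^{d/4}/r)^{16k}=(3\epsilon)^{2kd}<1/2.$$

Hence there is a realization with all $\|Q_i\|\le R$ in which no $V$ has $16k$ bad indices. Put $P_i=Q_i/R$ and $M=R/\epsilon$. If $i$ is not bad for $V$, the adjoint $\Pi_VP_i^T$ of the restriction of $P_i$ to $V$ has least singular value at least $1/M$. So $i$ is good for $V$. □

**Proof of Lemma 13.** Let the leg be $[\tau',\tau'']$, and write $\nu=e^{-\tau}$. Put $S=\{i\mid\theta_i\le\tau'\}$ and $U=\{i\mid\theta_i\ge\tau''\}$. Let $I$ be the set of remaining indices, so that $|I|\le\ell$.

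(1) *The indices outside $I$.* Each $1/\bar w_i$ is concave as a function of $e^\tau$, so $y\le1/\bar w$ on the leg. The functions $y_i$ and $\nu y_i$ are monotone, and so lie between their end values. Consequently, $\bar w_i$ and $1/y_i$ lie in $[u_i,2u_i]$ for $i\in S$, and in $[\nu v_i,2\nu v_i]$ for $i\in U$.

By (12), $\sum_ih_i/w_i=y^Th$ for $h\in\mathcal L$. Therefore

$$w\le m/y,\qquad h\le(y^Th)\,w\quad\text{for all nonnegative }h\in\mathcal L.\tag{A.2}$$

Taking $h=\bar w$ gives $w\ge\bar w/m$. Thus, on the whole leg, $w_i\approx u_i$ for $i\in S$ and $w_i\approx\nu v_i$ for $i\in U$.

(2) *A parametric program for $i\in I$.* Put

$$Z(\nu)=\{h_I\mid h\in\mathcal L,\ \|h_S/u_S\|\le1,\ \|h_U/v_U\|\le\nu\},$$

$$Y(\nu)=\{z\in\mathbb R^I\mid z_j\ge0,\ f_jz_j\le1,\ g_jz_j\le\nu,\ j\in I\},$$

and $\Psi_i(\nu)=\max\{z_i\mid z\in Z(\nu)\cap Y(\nu)\}$. By (A.2), the vector $h=w/(2m^2)$ is feasible. Conversely, a feasible $h$ satisfies $h+\bar w\ge0$ and $y^T(h+\bar w)\le3m$, so $h_i\le3mw_i$ by (A.2). Hence $w_i(\tau)\approx\Psi_i(\nu)$.

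(3) *Reduction to $7\ell$ inequalities.* The set $Y(\nu)$ is bounded and convex and contains $0$. So replacing $Z(\nu)$ by a set that is equivalent to it up to dilation by $m^{O(1)}$ changes $\Psi_i$ by at most such a factor.

Choose a basis $e_l$ of $\mathcal L$ that diagonalizes both positive semidefinite forms $\|h_S/u_S\|^2$ and $\|h_U/v_U\|^2$. Up to a factor $\sqrt m$, the set $Z(\nu)$ is

$$\Big\{\sum_lt_l(e_l)_I\ \Big|\ |t_l|\le\min\{\kappa_l,\nu\kappa'_l\}\Big\}$$

with constants $\kappa_l,\kappa'_l\in(0,\infty]$. Cut the leg at the at most $m$ points where one of these minima switches. On each part, this set has the form $Z_0+Z_1+\nu Z_2$. Here $Z_0$ is a subspace, and $Z_1,Z_2$ are sums of at most $m$ segments centered at $0$.

In each of $Z_1,Z_2$, keep only a family of generators that is a basis of their span and has maximal volume. It has at most $\ell$ members. By Cramer's rule, the other generators are combinations of these with coefficients of modulus at most 1. So we lose a factor of at most $m$.

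We now have a linear program with at most $7\ell$ inequalities, whose right-hand sides are $0$, $1$ or $\nu$. Its dual feasible set does not depend on $\nu$ and has at most $2^{7\ell}$ basic solutions. Its value is therefore a minimum of at most $2^{7\ell}$ functions $a+b\nu$ with $a,b\ge0$. After at most $2^{7\ell+1}$ further cuts, this value is within a factor 2 of a constant, or of a constant times $\nu$, on each interval. Making these cuts for every $i\in I$ proves the lemma. □

**Proof of Lemma 14.** Let the interval be $[\tau_1,\tau_2]$, and put $\hat w(\tau)=w^0e^{-\tau\chi}$. Let $X=\operatorname{diag}\chi$ and $\bar X=\operatorname{diag}(\mathbf 1-\chi)$.

(1) *$\Pi$ almost commutes with $X$.* Choose a basis $e_l$ of $\mathcal L$ that diagonalizes both forms $\|Xh/w^0\|^2$ and $\|\bar Xh/w^0\|^2$. Then

$$\frac{\|Xe_l/\hat w(\tau)\|}{\|\bar Xe_l/\hat w(\tau)\|}=e^{\tau-\sigma_l}$$

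for some $\sigma_l\in[-\infty,\infty]$. Let $D=D(\tau)$ be the distance from $\tau$ to the set consisting of $\tau_1,\tau_2$ and the $\sigma_l$.

For $h=\sum_lt_le_l$, put $h'=\sum_{\sigma_l<\tau}t_le_l\in\mathcal L$. Then $Xh-h'=X(h-h')-\bar Xh'$, and orthogonality gives

$$\|(Xh-h')/\hat w(\tau)\|\le e^{-D}\|h/\hat w(\tau)\|.$$

Since $w\approx\hat w$, it follows that $\|X\Pi-\Pi X\Pi\|\le m^{O(1)}e^{-D}$. Subtracting the transpose, we obtain

$$\|X\Pi-\Pi X\|\le m^{O(1)}e^{-D}.\tag{A.3}$$

(2) *Estimate of $\pi-\chi$.* By (12) and (13), for $j=1,2$,

$$\Pi\big(w(\tau)/w(\tau_j)\big)=(\mathbf 1-\pi)+e^{\tau_j-\tau}\pi.$$

Put $z_1=w(\tau)/w(\tau_1)$ and $z_2=e^{\tau-\tau_2}w(\tau)/w(\tau_2)$. Then

$$\mathbf 1-\pi=\Pi z_1-e^{\tau_1-\tau}\pi,\qquad\pi=\Pi z_2-e^{\tau-\tau_2}(\mathbf 1-\pi).$$

By polarization, $\|z_1\|$ and $\|z_2\|$ are at most $m^{O(1)}$, while $\|Xz_1\|$ and $\|\bar Xz_2\|$ are at most $m^{O(1)}e^{-D}$. Apply $X$ to the first identity and $\bar X$ to the second. Using (A.3) and $\|\pi\|,\|\mathbf 1-\pi\|\le m$, we get

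$$\|\pi-\chi\|\le\|\bar X\pi\|+\|X(\mathbf 1-\pi)\|\le m^{O(1)}e^{-D(\tau)}.$$

Finally, $\int e^{-D(\tau)}d\tau\le2(m+2)$. □
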